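\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\setlist[enumerate,1]{label=\upshape{(\roman*)}}

\newcommand{\eps}{\varepsilon}
\newcommand{\y}{\mathbf y}
\newcommand{\p}{\mathbf p}
\newcommand{\z}{\mathbf z}
\newcommand{\one}{\mathbf 1}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathsf T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Dup}{\overline\Delta}
\newcommand{\Dlo}{\underline\Delta}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
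\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[From Binary to Poisson: Sharp Rates]{From Binary to Poisson:\\ Sharp Rates and an Exact Criterion for Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bykhovskaya and Meddahi showed that the number of successes among $N$ interacting binary time series with rare events converges to a Poisson autoregression in finite-dimensional distributions. This paper determines when that approximation holds and for how long. For stable linear models with a general interaction matrix, we bound from above and below the Hellinger distance between $T$ consecutive counts and a Poisson autoregression. The Poisson limit holds if and only if the columns of the matrix are asymptotically diffuse and have asymptotically equal sums, both in mean square. In the interactive model with own-lag coefficients of order $N^{-\kappa}$, the bounds match. The best approximation breaks down at $T\asymp N^{\min(2\kappa,2)}$ when two weighted means of the rescaled own-lag coefficients stay apart, and at $T\asymp N^{\min(4\kappa,2)}$ when they coincide. On a homogeneous $d$-regular network it breaks down at $T\asymp\min(d^2,N^{4\kappa})$. The upper bound extends to nonlinear models with several lags.
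\end{abstract}

\maketitle

\section{Introduction}

Many count series, such as the number of defaults in a portfolio or of extreme returns in a market, are totals of individually rare binary events. A standard model for them is the Poisson autoregression, or INGARCH model \citep{ferland,fokianos}. \citet{BM} derive it from a panel of generalized autoregressive binary (GAB) processes. Their Theorems 4, 9 and 10 cover interactive, nonlinear and network panels. Each states that, as the number of units $N$ grows, the total count converges to a Poisson autoregression in finite-dimensional distributions.

Two questions remain. First, those theorems keep the number of periods $T$ fixed and give no rate, whereas in applications $T$ is often much larger than $N$. The data of \citet{BM} have $N=94$ and $T=2{,}768$, and the authors list joint asymptotics in $N$ and $T$ as an open direction. Second, their conditions on the network, double stochasticity and degrees of order at least $\log N$, are only sufficient.

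Our main result addresses both questions. For a stable linear panel with a general interaction matrix, it bounds the distance between the law of the whole count path and that of a Poisson autoregression, from above and from below. Three features of the matrix enter: how concentrated its columns are, how much the column sums vary, and whether the average impact of a success changes as it propagates through the panel. The first two give a necessary and sufficient condition for the Poisson limit. All three together give the exact order of the distance for the interactive model and for a class of regular networks. We thereby obtain the critical sample length. Well below it no test can tell the counts from a Poisson autoregression, and well above it they can be told from any Poisson autoregression in the parameter space. We also find that the own-lag coefficients, which vanish in the limit, should be kept in the approximating model. Doing so can square the critical length.

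For a single period, two-sided bounds for Poisson approximation are classical; see \citet{BH} for total variation, and \citet{ZH} and \citet{BCG} for the $\chi^2$ distance. Adding up one-period total variation errors gives a bound linear in $T$. The idea of using likelihood ratios to do better appears in the branching approximation of epidemics by \citet{BU}. We implement it through a Hellinger chain inequality of \citet{jayram} and \citet{foster}. Recently, \citet{khabou} obtained mean-field rates, uniform in time, for Poisson autoregressions on stochastic block models. There each node is already conditionally Poisson with intensity of order one, and the limiting intensity is deterministic, so the rare-events problem does not arise. We are not aware of earlier rates, lower bounds or necessary conditions for the aggregation of GAB processes.

Two arguments are specific to our problem. The counts do not reveal which units succeeded, so the upper bound needs a filtering estimate showing that this hidden information matters only at second order. For the lower bound, hidden heterogeneity makes the counts overdispersed while binary outcomes make them underdispersed, and the two effects can offset each other in the conditional variance. We use runs of zeros instead, where the two effects have the same sign.

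Section \ref{sec_setting} sets up the model and gives examples. Section \ref{sec_agg} states the results, and Section \ref{sec_concl} concludes. The proofs are collected in the appendices.

\section{Setting}\label{sec_setting}

Let $\y_t\in\{0,1\}^N$, $t=1,2,\ldots$, be adapted to a filtration $\F_t$. Given $\F_{t-1}$, the coordinates $y_{i,t}$ are independent Bernoulli variables with success probabilities $p_{i,t}$. Except in Section \ref{sec_nonlin}, these follow
\begin{equation}\label{eq_model}
\p_{t+1}=\omega+A\y_t+\beta\p_t ,
\end{equation}
where the vector $\omega$, the $N\times N$ matrix $A$ and the scalar $\beta$ are nonnegative and may depend on $N$. Write
\[
X_t=\sum_i y_{i,t},\qquad \Lambda_t=\sum_i p_{i,t},\qquad c=\sum_i\omega_i,\qquad \I_t=\sigma(X_1,\ldots,X_t).
\]
The panel starts \emph{at rest}, that is, from $\p_1=u:=\omega/(1-\beta)$. Other initial conditions are treated in Proposition \ref{prop_init}. Let $P_T$ be the law of $(X_1,\ldots,X_T)$.

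In the Poisson autoregression with parameter $\theta=(c',\gamma',\beta')$, the count $X_t$ given $\I_{t-1}$ is Poisson with mean $\lambda_t(\theta)$, where
\begin{equation}\label{eq_par}
\lambda_{t+1}(\theta)=c'+\gamma'X_t+\beta'\lambda_t(\theta),\qquad \lambda_1(\theta)=c'/(1-\beta').
\end{equation}
Let $Q^\theta_T$ be the law of its first $T$ counts. We compare laws by the Hellinger distance $H$, where $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, and by the total variation distance $\TV$. Recall that $H^2/2\le\TV\le H$.

For $v\in\mathbb R^N$ put $\av v=N^{-1}\sum_jv_j$. Powers of vectors and the product $\circ$ are taken coordinatewise, and $\one$ is the vector of ones. Define
\begin{equation}\label{eq_gsr}
g_j=\sum_iA_{ij},\qquad s_j=\sum_iA_{ij}^2+(g_j-\av g)^2,\qquad r_k=\frac{\one^\T A^{k+1}\omega}{\one^\T A^k\omega},\quad k\ge0,
\end{equation}
with $r_k=r_0$ if $A^k\omega=0$. The column sum $g_j$ is the total impact of a success of unit $j$ on the next period. The number $s_j$ is small when this impact is spread over many units and is close to the average impact. The ratio $r_k$ is the mean of $g$ with weights $A^k\omega$, which describe successes that are $k$ steps of contagion away from a spontaneous one.

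Fix $\delta\in(0,1)$ and put $\rho=1-\delta$.

\begin{assumption}\label{ass1}
$c\ge\delta$, $r_0\ge\delta$, and for all $i,j$,
\[
\omega_i\le\frac1{\delta N},\qquad \omega_i+\beta+\sum_lA_{il}\le\rho,\qquad \beta+g_j\le\rho .
\]
\end{assumption}

\begin{assumption}\label{ass2}
$\beta\ge\delta$ and $\omega_i\ge\delta/N$ for all $i$.
\end{assumption}

Assumption \ref{ass1} combines the rare-events scaling with stability and nondegeneracy. Assumption \ref{ass2} is used only for lower bounds. The parameter space of the Poisson model is
\[
\Theta=\{(c',\gamma',\beta')\in\mathbb R_+^3:\ c'\le1/\delta,\ \gamma'+\beta'\le\rho\}.
\]
It contains $\theta_N:=(c,r_0,\beta)$. Decreasing $\delta$ weakens both assumptions, so any given parameter with $\gamma'+\beta'<1$ can be included in $\Theta$.

\subsection{Examples}
The two linear models aggregated by \citet{BM} are special cases of \eqref{eq_model}.
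\begin{itemize}
\item[] \textbf{Example 1:} Interactive GAB. With vectors $\alpha$ and $\gamma$,
\begin{equation}\label{eq_inter}
p_{i,t+1}=\omega_i+\alpha_iy_{i,t}+\gamma_iX_t/N+\beta p_{i,t},\qquad A=\diag(\alpha)+\gamma\one^\T/N .
\end{equation}
\item[] \textbf{Example 2:} Network GAB. With a doubly stochastic matrix $W$ and a scalar $\gamma$,
\begin{equation}\label{eq_net}
p_{i,t+1}=\omega_i+\alpha_iy_{i,t}+\gamma\sum_jW_{ij}y_{j,t}+\beta p_{i,t},\qquad A=\diag(\alpha)+\gamma W .
\end{equation}
\end{itemize}
We say that the own-lag coefficients \emph{have order} $N^{-\kappa}$, $\kappa>0$, if $\alpha_i=a_iN^{-\kappa}$ with $0\le a_i\le1/\delta$ and $\av a\ge\delta$. The case $\alpha=0$ corresponds to $\kappa=\infty$.

\section{Aggregation}\label{sec_agg}

\subsection{General interactions}
For an integer $m\ge1$ let
\[
\Dup=\av{s^2}^{1/2}+\sup_{k\ge1}\frac{|r_k-r_0|}{k},\qquad
\Dlo_m=\av{s}+\max_{1\le k\le m}\frac{|r_k-r_0|}{k}.
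\]

\begin{theorem}\label{th_main}
Consider the model \eqref{eq_model} under Assumption \ref{ass1}.
\begin{enumerate}
\item There is $C=C(\delta)$ such that for all $N$, $T$ and $\theta\in\Theta$,
\[
H(P_T,Q_T^\theta)\le C\sqrt T\,\bigl(\Dup+\|\theta-\theta_N\|\bigr).
\]
\item Let Assumption \ref{ass2} hold as well. There are $C$ and $T_0$, depending only on $\delta$ and $m$, such that for all $N$, $T\ge T_0$ and $\theta\in\Theta$,
\begin{align*}
H(P_T,Q_T^\theta)&\ge C^{-1}\min\bigl\{1,\sqrt T\,(\Dlo_m+\|\theta-\theta_N\|)\bigr\},\\
\TV(P_T,Q_T^\theta)&\ge1-\frac{C}{T(\Dlo_m+\|\theta-\theta_N\|)^2}.
\end{align*}
\end{enumerate}
\end{theorem}

When $\Dup$ and $\Dlo_m$ are both of the order of some number $\Delta$, the theorem gives
\begin{equation}\label{eq_exact}
H(P_T,Q^\theta_T)\asymp\min\bigl\{1,\sqrt T\,(\Delta+\|\theta-\theta_N\|)\bigr\},\qquad T\ge T_0,\ \theta\in\Theta .
\end{equation}
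In that case $\inf_\theta\TV(P_T,Q_T^\theta)$ tends to $0$ if and only if $T\Delta^2\to0$, and it tends to $1$ if $T\Delta^2\to\infty$. We call $\Delta^{-2}$ the \emph{critical length}. For an arbitrary matrix $A$, the orders of $\Dup$ and $\Dlo_m$ may differ, and we do not determine the exact rate then. The question whether the Poisson limit holds has a complete answer regardless.

\begin{theorem}\label{th_iff}
Consider a sequence of models \eqref{eq_model} satisfying Assumptions \ref{ass1} and \ref{ass2} with a fixed $\delta$, and let $\theta\in\Theta$. As $N\to\infty$, the counts $(X_t)_{t\ge1}$ converge in finite-dimensional distributions to the Poisson autoregression with parameter $\theta$ if and only if $\theta_N\to\theta$ and
\begin{equation}\label{eq_crit}
\frac1N\sum_{i,j}A_{ij}^2\to0,\qquad \frac1N\sum_j(g_j-\av g)^2\to0 .
\end{equation}
Under these conditions $(X_t,\Lambda_t)_{t\ge1}$ converges to $(X_t,\lambda_t(\theta))_{t\ge1}$, even without Assumption \ref{ass2}.
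\end{theorem}

\subsection{Interactive and network models}
In the next two corollaries, $T_0$ and the constants in \eqref{eq_exact} depend only on $\delta$.

\begin{corollary}\label{cor_inter}
Consider the model \eqref{eq_inter} under Assumptions \ref{ass1} and \ref{ass2}, with $\av\gamma\ge\delta$ and own-lag coefficients of order $N^{-\kappa}$. Let
\[
a_\omega=\frac{\sum_i\omega_ia_i}{\sum_i\omega_i},\qquad a_\gamma=\frac{\sum_i\gamma_ia_i}{\sum_i\gamma_i}.
\]
Then \eqref{eq_exact} holds with
\[
\theta_N=\bigl(c,\ \av\gamma+a_\omega N^{-\kappa},\ \beta\bigr),\qquad \Delta=N^{-1}+N^{-2\kappa}+|a_\omega-a_\gamma|N^{-\kappa}.
\]
\end{corollary}

If $|a_\omega-a_\gamma|$ stays away from zero, the critical length is $N^{\min(2\kappa,2)}$. If $a_\omega=a_\gamma$, it is $N^{\min(4\kappa,2)}$. The second case occurs when the $a_i$ are equal, and also when $\gamma_i$ is proportional to $\omega_i$, which is the restriction used by \citet[Section 4]{BM} to motivate the Poisson likelihood. The term $a_\omega N^{-\kappa}$ in $\theta_N$ matters here. The parameter $(c,\av\gamma,\beta)$, suggested by the limit theorem, is at distance of order $N^{-\kappa}$ from $\theta_N$. By \eqref{eq_exact}, it gives a valid approximation only for $T=o(N^{\min(2\kappa,2)})$.

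\begin{corollary}\label{cor_net}
Consider the model \eqref{eq_net} under Assumptions \ref{ass1} and \ref{ass2}, with $\gamma\ge\delta$ and own-lag coefficients of order $N^{-\kappa}$.
\begin{enumerate}
\item Condition \eqref{eq_crit} holds if and only if $N^{-1}\sum_{i,j}W_{ij}^2\to0$. For a row-normalized adjacency matrix with out-degrees $d_i$, this means $N^{-1}\sum_i1/d_i\to0$.
\item Let $W$ be the row-normalized adjacency matrix of a graph whose in- and out-degrees all equal $d$. Suppose that the $a_i$ are equal or that the $\omega_i$ are equal. Then \eqref{eq_exact} holds with $\Delta=d^{-1}+N^{-2\kappa}$.
\end{enumerate}
\end{corollary}

Thus the requirement of \citet[Theorem 10]{BM} that every degree be at least of order $\log N$ can be replaced by divergence of the harmonic mean of the degrees, and by nothing weaker.

\begin{remark}
By Theorem \ref{th_main}(i), the rejection probability of any test based on the counts, and the coverage of any confidence set, differ by at most $C\sqrt T\,\Dup$ from their values under $Q_T^{\theta_N}$. Poisson-based inference therefore carries over to the panel when $N,T\to\infty$ with $T\Dup^2\to0$.
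\end{remark}

The critical length does not depend on starting at rest. Let $\tilde P_T$ be the law of the counts when $\p_1$ is a random, $\F_0$-measurable element of $[0,1]^N$. Let $\tilde Q_T^\theta$ be the law of the Poisson autoregression whose initial intensity is a given random variable $\lambda_1\ge0$.

\begin{proposition}\label{prop_init}
Let $N\to\infty$ and $T=T_N\to\infty$. Suppose that Assumption \ref{ass1} holds and that $\Lambda_1$ is bounded in probability.
\begin{enumerate}
\item If $\theta_N\to\theta$, $\tilde P_n\to\tilde Q_n^\theta$ for each fixed $n$, and $T\Dup^2\to0$, then $\TV(\tilde P_T,\tilde Q_T^{\theta_N})\to0$.
\item If Assumption \ref{ass2} holds and $T\Dlo_m^2\to\infty$, then $\inf_{\theta\in\Theta}\TV(\tilde P_T,\tilde Q_T^\theta)\to1$.
\end{enumerate}
\end{proposition}

The convergence for fixed $n$ in (i) is supplied by Theorems 4 and 10 of \citet{BM}. Hence the proposition covers their initial conditions, including the stationary one of their Proposition 8.

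\subsection{Nonlinear models}\label{sec_nonlin}
We now drop \eqref{eq_model} and allow $q$ lags. Let
\[
Z_t=(X_{t-1},\ldots,X_{t-q},\Lambda_{t-1},\ldots,\Lambda_{t-q}).
\]

\begin{assumption}\label{ass3}
There are $\epsilon_N>0$, numbers $\beta_\tau\ge0$ with $\sum_{\tau=1}^q\beta_\tau\le\rho$, and a function $F_N:\mathbb R_+^{2q}\to[\delta,\infty)$ that is $\rho$-Lipschitz in the maximum norm, such that for all $i$ and $t\ge1$,
\begin{gather*}
p_{i,t}\le\sum_{\tau=1}^q\beta_\tau p_{i,t-\tau}+\epsilon_N(1+\|Z_t\|_\infty),\qquad \Lambda_t\le\delta^{-1}+\rho\|Z_t\|_\infty,\\
|\Lambda_t-F_N(Z_t)|\le\epsilon_N(1+\|Z_t\|_\infty)^2 .
\end{gather*}
\end{assumption}

\begin{theorem}\label{th_nonlin}
Let Assumption \ref{ass3} hold. For $1-q\le t\le0$, let $\p_t$ be deterministic, with $\Lambda_t\le1/\delta$ and $\max_ip_{i,t}\le p_*$. Consider the Poisson autoregression with $\lambda_t=\Lambda_t$ for $t\le0$ and $\lambda_t=F_N(X_{t-1},\ldots,X_{t-q},\lambda_{t-1},\ldots,\lambda_{t-q})$ for $t\ge1$. The Hellinger distance between the two laws of $(X_t)_{1-q\le t\le T}$ is at most $C(\sqrt T\,\epsilon_N+p_*)$, where $C=C(\delta,q)$.
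\end{theorem}

The nonlinear model of \citet[Theorem 9]{BM} is
\[
p_{i,t}=\frac{c_i}N+\frac{f_{\alpha,i}(y_{i,t-1},\ldots,y_{i,t-q})}{N^\kappa}+\sum_{\tau=1}^q\beta_\tau p_{i,t-\tau}+f_{\gamma,i}(Z_t/N)+\frac{\boldsymbol\gamma_i^\T f_\gamma(Z_t)}N .
\]
Under the hypotheses of that theorem, and if the limiting intercept is positive, Assumption \ref{ass3} holds for some $\delta$ and all large $N$, with $\epsilon_N=O(N^{-\min(\kappa,1)})$ and
\[
F_N(z)=\sum_{\tau=1}^q\beta_\tau z_{q+\tau}+\frac1N\sum_i\bigl(c_i+\nabla f_{\gamma,i}(0)^\T z+\boldsymbol\gamma_i^\T f_\gamma(z)\bigr).
\]
Indeed, the own-lag terms sum to $O(N^{-\kappa}\|Z_t\|_\infty)$, and the Taylor remainders of the $f_{\gamma,i}$ sum to $O(N^{-1}\|Z_t\|_\infty^2)$. The contraction condition of that theorem gives the Lipschitz and growth bounds. So the approximation is valid for $T=o(N^{\min(2\kappa,2)})$. By Corollary \ref{cor_inter}, this range cannot be enlarged even within the linear subclass.

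\section{Conclusion}\label{sec_concl}

Under Assumptions \ref{ass1} and \ref{ass2}, a binary panel aggregates to a Poisson autoregression exactly when successes have diffuse and nearly equal impacts. In the interactive model, and on regular networks with common own-lag coefficients or common intercepts, we have found the order of the error for every $N$ and every $T\ge T_0$. Several problems are left open. One is to close the gap between $\Dup$ and $\Dlo_m$ for very irregular networks. Another is the case $\beta=0$, which our lower bound does not cover. A third is estimation beyond the critical length, where the path laws separate but a particular estimator may still behave well.

\appendix

\section{Proofs: Preliminaries}

Throughout, $C$ denotes a constant that depends only on $\delta$ and may change from line to line. Dependence on other quantities is shown by a subscript or stated. We write $\E_{t-1}$ for expectation given $\F_{t-1}$. A hat on a quantity with time index $t$ denotes its expectation given $\I_{t-1}$. Let $\Pi_\lambda$ be the Poisson law with mean $\lambda$, and let $\pi_t$ be the law of $X_t$ given $\F_{t-1}$. Then $\hat\pi_t$ is the law of $X_t$ given $\I_{t-1}$. Put $U_t=\sum_ip_{i,t}^2$.

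\citet{ZH} prove that $\chi^2(\pi_t,\Pi_{\Lambda_t})\le2(\sqrt e-1)^2x^2(1-x)^{-3}$, where $x=U_t/\Lambda_t<1$; see also \citet[Eq.~(1.5)]{BCG}. Since $H^2\le\min(2,\chi^2)$, this gives the first of the bounds
\begin{equation}\label{eq_onestep}
H(\pi_t,\Pi_{\Lambda_t})\le3U_t/\Lambda_t\le3\max_ip_{i,t},\qquad H(\Pi_\lambda,\Pi_{\lambda'})\le|\sqrt\lambda-\sqrt{\lambda'}| .
\end{equation}
The second follows from $\sum_x\sqrt{\Pi_\lambda(x)\Pi_{\lambda'}(x)}=\exp(-(\sqrt\lambda-\sqrt{\lambda'})^2/2)$. We also use that $H^2$ is jointly convex. The next inequality is known up to the value of the constant \citep{jayram,foster}, and we include a proof for completeness.

\begin{lemma}\label{lem_chain}
Let $P,Q$ be laws on $\mathbb Z_+^T$, and let $h_t$ be the Hellinger distance between their conditional laws of $X_t$ given $\I_{t-1}$. Then $H^2(P,Q)\le10\sum_{t\le T}\E_Ph_t^2$.
\end{lemma}

\begin{proof}
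Work under $P$ and put $b=\sum_t\E h_t^2$. Let $L_t$ be the square root of the likelihood ratio of $Q$ to $P$ for the first $t$ coordinates. Then $L_t^2$ is a supermartingale, $\E(L_t\mid\I_{t-1})=L_{t-1}(1-h_t^2/2)$, and $H^2(P,Q)=2(1-\E L_T)$. Let $\tau$ be the first $t$ with $L_t>2$, or $T$ if there is none. Then $1-\E L_\tau\le b$, and so $\E(L_\tau-1)^2\le2b$. Since $x\le2(x-1)^2$ for $x\ge2$, we have $L_T\ge L_\tau-2(L_\tau-1)^2$. Hence $1-\E L_T\le5b$.
\end{proof}

From now until the proof of Theorem \ref{th_nonlin}, \eqref{eq_model} and Assumption \ref{ass1} are in force. Put $R=\rho-\beta$. The row and column sums of $A$ are at most $R$, and $\delta\le r_0\le R\le\rho$. Define
\[
\z_t=\sum_{k=1}^{t-1}\beta^{k-1}\y_{t-k},\qquad S_t=\one^\T\z_t,\qquad V_t=\delta^{-2}+RS_t .
\]
Then $\p_t=u+A\z_t$, $\z_{t+1}=\y_t+\beta\z_t$, $\omega_i\le p_{i,t}\le\rho$ and $\delta\le\Lambda_t\le V_t$. Since $\omega_j/c\le\delta^{-2}/N$, we have $\av g\ge\delta^2r_0\ge\delta^3$. Since $s_j\ge g_j^2/N$, it follows that $1/N\le C\av s$.

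\begin{lemma}\label{lem_mom}
For all integers $l\ge0$, $n\ge1$, $t\ge1$ and all $v\in\mathbb R^N$,
\[
\E V_t^l+\E X_t^l\le C_l,\qquad \E\bigl[V_t^l(|v^\T\p_t|^n+|v^\T\z_t|^n)\bigr]\le C_{l,n}\av{|v|^n},\qquad \E[V_t^lU_t^n]\le C_{l,n}\av{s^n}.
\]
The bound $\E X_t^l\le C_l$ also holds under $Q^\theta$, uniformly over $\theta\in\Theta$.
\end{lemma}

\begin{proof}
The $k$th conditional factorial moment of $X_t$ is at most $V_t^k$, so $\E_{t-1}X_t^k\le V_t^k+C_kV_t^{k-1}$. As $V_{t+1}\le\delta^{-2}+\beta V_t+RX_t$, for $l\ge1$ we get
\begin{equation}\label{eq_drift}
\E_{t-1}(1+V_{t+1})^l\le\rho^lV_t^l+C_lV_t^{l-1}\le(1-\delta/2)V_t^l+C_l .
\end{equation}
This proves the first bound. The same argument applies under $Q^\theta$, with $1+\lambda_t(\theta)$ in place of $V_t$.

By conditional independence, $\E_{t-1}[y_{j,t}V_{t+1}^l]\le p_{j,t}\E_{t-1}(1+V_{t+1})^l\le p_{j,t}(V_t^l+C_l)$. So $\mu_l(t)=\max_i\E[p_{i,t}V_t^l]$ satisfies $\mu_l(1)\le C_l/N$ and
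\[
\mu_0(t+1)\le C/N+\rho\mu_0(t),\qquad \mu_l(t+1)\le C_l/N+\rho\mu_l(t)+C_l\mu_0(t).
\]
Thus $\mu_l(t)\le C_l/N$. The recursion for $\z_t$ then gives $\E[z_{i,t}V_t^l]\le C_l/N$ in the same way. The second bound follows from Jensen's inequality, in the form $|v^\T\p_t|^n\le\Lambda_t^{n-1}(|v|^n)^\T\p_t$ and $|v^\T\z_t|^n\le S_t^{n-1}(|v|^n)^\T\z_t$. The third follows from $U_t\le2\|u\|_2^2+2\|A\z_t\|_2^2\le C/N+2S_t\,s^\T\z_t$.
\end{proof}

Solving \eqref{eq_par} gives $\lambda_t(\theta)=c'/(1-\beta')+\gamma'\sum_{k=1}^{t-1}\beta'^{\,k-1}X_{t-k}$. Differentiating in $\theta$ and using Lemma \ref{lem_mom}, we obtain
\begin{equation}\label{eq_lip}
\E(\lambda_t(\theta)-\lambda_t(\tilde\theta))^2\le C\|\theta-\tilde\theta\|^2,\qquad\theta,\tilde\theta\in[0,1/\delta]\times[0,1]\times[0,\rho].
\end{equation}

Finally, we use the coupling from the proof of Theorem 3 in \citet{BM}. Generate $y_{i,t}$ as the indicator that an independent uniform innovation is at most $p_{i,t}$. Two panels that share their innovations from time $\tau$ on satisfy
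\begin{equation}\label{eq_couple}
\E_{\tau-1}\|\y_t-\y_t'\|_1=\E_{\tau-1}\|\p_t-\p'_t\|_1\le\rho^{t-\tau}\|\p_\tau-\p_\tau'\|_1,\qquad t\ge\tau,
\end{equation}
because the column sums of $A+\beta I$ are at most $\rho$. The same holds for counts and intensities under $Q^\theta$, if $X_t$ is generated by evaluating an independent unit-rate Poisson process at $\lambda_t$.

\section{Proofs: Upper Bound}

In this appendix put
\[
\gamma=r_0,\qquad\eps=g-\gamma\one,\qquad\lambda_t=\lambda_t(\theta_N)\in[\delta,V_t],\qquad D_t=\Lambda_t-\lambda_t=\eps^\T\z_t .
\]
Since $|r_0-\av g|\le C\av{|g-\av g\one|}$, we have $\av{\eps^2}\le C\av s$ and $\av{\eps^4}\le C\av{s^2}$. By Lemma \ref{lem_mom},
\begin{equation}\label{eq_DU}
\E(D_t^2+U_t)\le C\av s,\qquad\E[V_t^l(D_t^4+U_t^2)]\le C_l\Dup^2 .
\end{equation}
The error $D_t$ may be of order $\av s^{1/2}$, which is too large for our purpose. The next lemma shows that only its conditional mean $\hat D_t$ enters at first order. The three lemmas after it bound $\hat D_t$.

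\begin{lemma}\label{lem_mix}
Let $\lambda\ge\delta$ be a number and $D$ a random variable with $\lambda+D>0$. Then $H^2(\E\Pi_{\lambda+D},\Pi_\lambda)\le C\bigl((\E D)^2/\lambda+\E D^4\bigr)$.
\end{lemma}

\begin{proof}
Let $D'=D\,I(|D|\le1)$. Then $H^2(\E\Pi_{\lambda+D},\E\Pi_{\lambda+D'})\le2\Prob(|D|>1)\le2\E D^4$. If $D''$ is an independent copy of $D'$, direct summation gives
\[
\chi^2(\E\Pi_{\lambda+D'},\Pi_\lambda)=\E e^{D'D''/\lambda}-1\le(\E D')^2/\lambda+C(\E D^2)^2 .
\]
It remains to note that $|\E D'-\E D|\le\E D^2$.
\end{proof}

\begin{lemma}\label{lem_incl}
$\bigl\|\E(\y_t\mid\F_{t-1},X_t)-X_t\p_t/\Lambda_t\bigr\|_1\le CX_t^2U_t$.
\end{lemma}

\begin{proof}
Condition on $\F_{t-1}$ and drop the index $t$. The case $X=0$ is trivial, so fix $x\ge1$ with $\pi(x)>0$. If $x>\delta^2N/2$, the left side is at most $2x\le Cx^2/N\le Cx^2U$, because $U\ge\Lambda^2/N$.

Now let $x\le\delta^2N/2$. Put $\iota_i(x)=\Prob(y_i=1\mid X=x)$, $o_i=p_i/(1-p_i)$ and $b=\pi(x-1)/\pi(x)$. The identity $\Prob(y_i=1,X=x)=o_i\Prob(y_i=0,X=x-1)$ yields the recursion
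\[
\iota_i(x)=b\,o_i\,(1-\iota_i(x-1)),
\]
familiar from survey sampling \citep{CDL}. Sum it over $i$ and use $o_i\ge\omega_i$ to get $x\ge b\,(c-(x-1)/(\delta N))\ge b\delta/2$. Hence $b\le Cx$ and $\iota_i(x)\le Cxp_i$. The last bound also holds for $\iota_i(x-1)$, and $o_i-p_i\le Cp_i^2$. The recursion therefore gives $\|\iota(x)-b\p\|_1\le Cx^2U$. In particular $|x-b\Lambda|\le Cx^2U$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem_update}
If $Y$ is $\F_{t-1}$-measurable, then
\[
\E\bigl[(1+X_t)^2\bigl(\E(Y\mid\I_t)-\E(Y\mid\I_{t-1})\bigr)^2\bigr]\le C(\E Y^4+\Dup^2).
\]
\end{lemma}

\begin{proof}
Let $H_*^2(\pi,\pi')=\sum_x(1+x)^2(\sqrt{\pi(x)}-\sqrt{\pi'(x)})^2$. This is jointly convex, and $H_*$ is a metric. By Cauchy--Schwarz and \eqref{eq_onestep},
\[
H_*^2(\pi_t,\Pi_{\Lambda_t})\le H(\pi_t,\Pi_{\Lambda_t})\Bigl(\sum_x(1+x)^4(\pi_t(x)+\Pi_{\Lambda_t}(x))\Bigr)^{1/2}\le CU_tV_t^2 .
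\]
Since $\partial_\lambda\sqrt{\Pi_\lambda(x)}=\frac{x-\lambda}{2\lambda}\sqrt{\Pi_\lambda(x)}$, Minkowski's inequality gives $H_*(\Pi_{\Lambda_t},\Pi_{\lambda_t})\le CV_t|D_t|$. By \eqref{eq_DU}, $\E H_*^4(\pi_t,\Pi_{\lambda_t})\le C\Dup^2$. By convexity the same bound holds with $\hat\pi_t$ in place of $\pi_t$. Hence $\E H_*^4(\pi_t,\hat\pi_t)\le C\Dup^2$.

Let $\hat\E=\E(\cdot\mid\I_{t-1})$ and $Y_0=Y-\hat\E Y$. On $\{X_t=x\}$, Bayes' formula gives
\[
\E(Y_0\mid\I_t)=\hat\E\bigl[Y_0(\pi_t(x)-\hat\pi_t(x))\bigr]/\hat\pi_t(x).
\]
As $\hat\E(\sqrt{\pi_t(x)}+\sqrt{\hat\pi_t(x)})^2\le4\hat\pi_t(x)$, Cauchy--Schwarz bounds the square of this by
\[
4\hat\E\bigl[Y_0^2(\sqrt{\pi_t(x)}-\sqrt{\hat\pi_t(x)})^2\bigr]/\hat\pi_t(x).
\]
Multiply by $(1+x)^2\hat\pi_t(x)$ and sum over $x$. The left side of the claim is then at most $4\E[Y_0^2H_*^2(\pi_t,\hat\pi_t)]\le C(\E Y^4+\Dup^2)$.
\end{proof}

\begin{lemma}\label{lem_filter}
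$\E[\hat D_t^2/\lambda_t]\le C\Dup^2$ for all $t$.
\end{lemma}

\begin{proof}
We derive an approximate linear recursion for $\hat\z_t$, bound its errors, and then show that they do not accumulate. Let
\[
K_{ij}=\frac{A_{ij}}{\max(g_j,\gamma)},\qquad\bar\lambda_t=\max(\lambda_t,\hat\Lambda_t),\qquad\chi_t=\frac{X_t}{\bar\lambda_t}.
\]
The matrix $K$ has column sums at most $1$ and row sums at most $R/\gamma\in[1,1/\delta]$. With $\eps_+$ the positive part of $\eps$, for every vector $h$ we have
\begin{equation}\label{eq_AK}
A^\T h=\gamma K^\T h+\eps_+\circ K^\T h .
\end{equation}
Put $h_k=(K^\T)^k\eps$. Then $\|h_k\|_\infty\le1$, and Jensen's inequality gives
\begin{equation}\label{eq_hk}
\av{h_k^4}\le(R/\gamma)^k\av{\eps^4}\le C(R/\gamma)^k\Dup^2 .
\end{equation}

\emph{Step 1.} We claim that
\begin{equation}\label{eq_homega}
(h_k^\T\omega)^2\le C(1+k)^4(R/\gamma)^k\Dup^2 .
\end{equation}
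If $k^2\Dup>1$, this follows from $|h_k^\T\omega|\le c$. Otherwise put $\nu_i=\gamma^{-i}A^i\omega$. For $i\le k$ we have $\one^\T\nu_i\le c\prod_{l<i}(1+l\Dup/\delta)\le C$, and the entries of $\nu_i$ are at most $C(R/\gamma)^i/N$. Also $|\eps^\T\nu_k|=|r_k-r_0|\,\one^\T\nu_k\le Ck\Dup$. By \eqref{eq_AK} and telescoping,
\[
\eps^\T\nu_k-h_k^\T\omega=\gamma^{-1}\sum_{i=0}^{k-1}(\eps_+\circ h_{k-i})^\T\nu_i .
\]
By Cauchy--Schwarz and \eqref{eq_hk}, the square of the $i$th term is at most $C(R/\gamma)^i\av{\eps^2\circ h_{k-i}^2}\le C(R/\gamma)^k\Dup^2$. This proves \eqref{eq_homega}.

\emph{Step 2.} Define the $\I_t$-measurable error $e_{t,k}$ by
\begin{equation}\label{eq_rec}
h_k^\T\hat\z_{t+1}=\beta\,h_k^\T\hat\z_t+\gamma\chi_t\,h_{k+1}^\T\hat\z_t+e_{t,k}.
\end{equation}
Using $\z_{t+1}=\y_t+\beta\z_t$, $\p_t=u+A\z_t$ and \eqref{eq_AK}, we can write $e_{t,k}$ as a sum of five terms:
\begin{align*}
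e_{t,k}={}&\beta\bigl(\E(h_k^\T\z_t\mid\I_t)-h_k^\T\hat\z_t\bigr)+\chi_t\bigl(\E(h_k^\T\p_t\mid\I_t)-h_k^\T\hat\p_t\bigr)\\
&+\E\bigl(h_k^\T\y_t-X_th_k^\T\p_t/\Lambda_t\bigm|\I_t\bigr)+\E\bigl(X_th_k^\T\p_t(\Lambda_t^{-1}-\bar\lambda_t^{-1})\bigm|\I_t\bigr)\\
&+\chi_t\bigl(h_k^\T u+(\eps_+\circ h_{k+1})^\T\hat\z_t\bigr).
\end{align*}
We bound their second moments with the help of Lemma \ref{lem_mom}, \eqref{eq_DU}, and the inequalities $\chi_t\le X_t/\delta$ and $\E_{t-1}X_t^l\le C_lV_t^l$. For the first two terms, Lemma \ref{lem_update} gives $C(\av{h_k^4}+\Dup^2)$. For the third, Lemma \ref{lem_incl} gives $C\E[V_t^4U_t^2]\le C\Dup^2$. For the fourth, $|\Lambda_t^{-1}-\bar\lambda_t^{-1}|\le C(|D_t|+|\hat D_t|)$ gives
\[
C\E[V_t^4(h_k^\T\p_t)^4+D_t^4]\le C(\av{h_k^4}+\Dup^2).
\]
For the fifth, as $V_t$ is $\I_{t-1}$-measurable, we get $C((h_k^\T\omega)^2+\av{\eps^2\circ h_{k+1}^2})$. With \eqref{eq_hk} and \eqref{eq_homega}, this yields
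\begin{equation}\label{eq_err}
\E e_{t,k}^2\le C(1+k)^4(R/\gamma)^k\Dup^2 .
\end{equation}

\emph{Step 3.} Fix $t$. For $1\le\tau<t$, let $w_{\tau,k}\ge0$ be the coefficient of $x^k$ in $\prod_{\tau<\sigma<t}(\beta+\gamma\chi_\sigma x)$. Iterating \eqref{eq_rec} down to $\z_1=0$ gives
\[
\hat D_t=h_0^\T\hat\z_t=\sum_{\tau,k}w_{\tau,k}e_{\tau,k}.
\]
The choice of $\bar\lambda_\sigma$ gives two bounds on the weights. First, $\lambda_{\sigma+1}\ge c+(\beta+\gamma\chi_\sigma)\lambda_\sigma$, and so $\sum_{\tau,k}w_{\tau,k}\le\lambda_t/c$ on every path. Second, $\E(\chi_\sigma\mid\I_{\sigma-1})\le1$, and so
\[
\E(w_{\tau,k}\mid\I_\tau)\le\binom nk\beta^{n-k}\gamma^k,\qquad n=t-1-\tau .
\]
Apply Cauchy--Schwarz, \eqref{eq_err} and the identity $\sum_{n\ge k}\binom nk\beta^{n-k}=(1-\beta)^{-k-1}$ to get
\[
\E\frac{\hat D_t^2}{\lambda_t}\le\frac1c\sum_{\tau,k}\E[w_{\tau,k}e_{\tau,k}^2]\le C\Dup^2\sum_{k\ge0}(1+k)^4\Bigl(\frac R{1-\beta}\Bigr)^k .
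\]
The series is at most $C$, because $R/(1-\beta)\le\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_main}(i)]
Compare $\hat\pi_t$ with $\E(\Pi_{\Lambda_t}\mid\I_{t-1})$, this mixture with $\Pi_{\lambda_t}$, and $\Pi_{\lambda_t}$ with $\Pi_{\lambda_t(\theta)}$. Convexity, \eqref{eq_onestep} and Lemma \ref{lem_mix} give
\[
\E H^2(\hat\pi_t,\Pi_{\lambda_t(\theta)})\le C\,\E\bigl[U_t^2+D_t^4+\hat D_t^2/\lambda_t+(\lambda_t-\lambda_t(\theta))^2\bigr].
\]
By \eqref{eq_lip}, \eqref{eq_DU} and Lemma \ref{lem_filter}, this is at most $C(\Dup^2+\|\theta-\theta_N\|^2)$. Lemma \ref{lem_chain} completes the proof.
\end{proof}

\section{Proofs: Lower Bound}

For a sequence $x$ put $|x|_t=\sum_{\tau=1}^t\rho^{t-\tau}|x_\tau|$. Call $F=\sum_{t=1}^Tf_t$ \emph{admissible} if each $f_t$ is a function of $x_1,\ldots,x_t$ satisfying
\begin{equation}\label{eq_adm}
|f_t(x)-f_t(x')|\le(1+|x|_t+|x'|_t)\,|x-x'|_t .
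\end{equation}
For a fixed lag $l$, the functions $X_{t-l}$, $I(X_{t-l}=j)$, $|X|_{t-l}$ and $\lambda_{t-l}(\theta)$ are Lipschitz with respect to $|\cdot|_t$, with constant $C_l$. A product of a fixed number of Lipschitz functions, all but one of them bounded and the remaining one bounded at $x=0$, satisfies \eqref{eq_adm} up to a constant factor. All test functions below have this form.

Fix $\theta=(c',\gamma',\beta')\in\Theta$, write $P=P_T$ and $Q=Q_T^\theta$, and let
\[
\eta=T^{-1}\sup\{|\E_PF-\E_QF|:\ F\text{ admissible}\}.
\]

\begin{lemma}\label{lem_var}
If $F$ is admissible, then $\Var_PF+\Var_QF\le CT$.
\end{lemma}

\begin{proof}
The argument is the same for both laws. By Lemma \ref{lem_mom}, $\Var f_t\le C$. For $\tau<t$, let $X'$ be a copy of $X$ that uses independent innovations up to time $\tau$ and the same innovations afterwards. Then $X'$ is independent of $X_1,\ldots,X_\tau$. By \eqref{eq_couple}, $Y=|X-X'|_t$ satisfies $\E Y\le C(t-\tau)\rho^{t-\tau}$. All moments of $Y$ are bounded, and $\E Y^4\le(\E Y\,\E Y^7)^{1/2}$. Therefore
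\[
|\Cov(f_\tau(X),f_t(X))|=|\Cov(f_\tau(X),f_t(X)-f_t(X'))|\le C(\E Y^4)^{1/4}\le C(\E Y)^{1/8},
\]
which is summable in $t-\tau$.
\end{proof}

\begin{lemma}\label{lem_runs}
Let Assumption \ref{ass2} hold. There are $T_0$ and $\eta_0>0$, depending only on $\delta$, such that $T\ge T_0$ and $\eta\le\eta_0$ imply $\av s+|\beta-\beta'|+|c-c'|\le C\eta$.
\end{lemma}

\begin{proof}
We compare the probabilities of runs of zeros of length at most $n$. The integer $n\ge2$ is chosen at the end, and $T_0=2n$. Until then, constants $C$ do not depend on $n$.

\emph{Step 1: the test functions.} Put $\ell=c'/(1-\beta')$ and $v_t=(\lambda_t(\theta)-\ell)/(1-\beta')\ge0$. Under $Q$, the event $E_{t,k}=\{X_t=\cdots=X_{t+k-1}=0\}$ has probability $\exp(-k\ell-v_t(1-\beta'^k))$ given $\I_{t-1}$. For the panel, put $w_t=A\z_t$, $L(\p)=-\sum_i\log(1-p_i)$, and
\[
\Gamma_t(x)=\sum_{l\ge0}\bigl[L(u+\beta^lxw_t)-L(u)\bigr],\qquad0\le x\le1 .
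\]
During a run of zeros, $\p_{t+l}=u+\beta^lw_t$. Hence
\[
\Prob(E_{t,k}\mid\F_{t-1})=\exp\bigl(-kL(u)-\Gamma_t(1)+\Gamma_t(\beta^k)\bigr).
\]

By Lemma \ref{lem_mom}, there is $K_0=K_0(\delta)$ with $P(|X|_t\le K_0)\ge1/2$ for all $t$. For $2\le t\le T-n+1$ let
\[
\phi_t=I(X_{t-1}=1)\min\{1,(K_0+1-|X|_{t-2})_+\}.
\]
On $\{|X|_{t-2}\le K_0+1\}$ we have $\Lambda_{t-1}\le C$. On that event, for every $j$,
\begin{equation}\label{eq_single}
\Prob(\text{only unit $j$ succeeds at time $t-1$}\mid\F_{t-2})\ge\omega_je^{-\Lambda_{t-1}/\delta}\ge1/(CN).
\end{equation}
In particular $\E\phi_t\ge1/C$. Where $\phi_t>0$, we have $v_t+\|w_t\|_1\le C$. So $v_t$ can be truncated at a constant in
\[
\sum_t\phi_t\Bigl[I(E_{t,k})\exp\bigl(k\ell+v_t(1-\beta'^k)\bigr)-1\Bigr],\qquad1\le k\le n,
\]
and this statistic is $C_n$ times an admissible one. It has mean zero under $Q$.

Define a probability measure on pairs (time, panel path) by $\tilde\E Y=\sum_t\E[\phi_tY_t]/\sum_t\E\phi_t$, and drop the index $t$ under $\tilde\E$. Let $a=\ell-L(u)$ and
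\[
\Psi(x,x')=\log\tilde\E\exp\bigl(v(1-x')-\Gamma(1)+\Gamma(x)\bigr),\qquad x,x'\in[0,1].
\]
The mean of the statistic under $P$ is $(e^{ak+\Psi(\beta^k,\beta'^k)}-1)\sum_t\E\phi_t$, and $\Psi(1,1)=0$. So, if $\eta$ is small enough in terms of $\delta$ and $n$,
\begin{equation}\label{eq_runs}
|ak+\Psi(\beta^k,\beta'^k)|\le C_n\eta,\qquad0\le k\le n .
\end{equation}

\emph{Step 2: the shape of $\Psi$.} Under $\tilde\E$, condition on $t$ and $\F_{t-2}$. Then $v_t$ is fixed, and $w_t$ is $\beta w_{t-1}$ plus a random column of $A$. By \eqref{eq_single}, each column has probability at least $1/(CN)$. Hence $\tilde\E\|w\|_1\ge\av g/C\ge1/C$, and
\begin{equation}\label{eq_J}
J:=\tilde\E\|w\|_2^2+\widetilde{\Var}\Bigl(\frac{\|w\|_1}{1-\beta}-v\Bigr)\ge\av s/C .
\end{equation}
Since $u_i+w_i\le\rho$ and $u_i\le C/N$, differentiation gives
\[
0\le\Gamma'(x)-\frac{\|w\|_1}{1-\beta}\le C\bigl(N^{-1}+\|w\|_2^2\bigr),\qquad\|w\|_2^2\le\Gamma''(x)\le C\|w\|_2^2 .
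\]
The difference on the left has second moment at most $C\tilde\E\|w\|_2^2$. Indeed, $\|w\|_2\le C$ and $\tilde\E\|w\|_2^2\ge(\tilde\E\|w\|_1)^2/N\ge1/(CN)$.

The exponent in the definition of $\Psi$ is bounded by $C$ in absolute value. So the corresponding tilted measures have densities between $1/C$ and $C$. Tilting therefore changes variances, and means of nonnegative variables, by at most a constant factor. It follows that
\begin{equation}\label{eq_Psi1}
1/C\le\partial_x\Psi\le C,\qquad\tilde\E v/C\le-\partial_{x'}\Psi\le C\,\tilde\E v\le C .
\end{equation}
Let $\psi(x)=\Psi(x,x)$. Then $\psi''(x)$ is the tilted mean of $\Gamma''(x)$ plus the tilted variance of $\Gamma'(x)-v$. Both terms are nonnegative, so they cannot cancel, and the bounds above give
\begin{equation}\label{eq_Psi2}
J/C\le\psi''(x)\le CJ,\qquad0\le x\le1 .
\end{equation}

\emph{Step 3: long runs.} Let $\xi=|\beta-\beta'|$ and $M=|\psi'(0)|+J+\xi$, so that $M\le C$. By \eqref{eq_Psi1} and \eqref{eq_Psi2}, $|\Psi(\beta^k,\beta'^k)-\psi(0)|\le Ck\rho^kM$ for $k\ge1$. Inserting this into \eqref{eq_runs} for $k=n-1$ and $k=n$ bounds the affine function $k\mapsto ak+\psi(0)$ at these two points. We extrapolate linearly and use \eqref{eq_runs} again. For $0\le k\le n$ this gives
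\begin{equation}\label{eq_zeta}
|a|+|\Psi(\beta^k,\beta'^k)-\psi(0)|\le\zeta:=C_n\eta+Cn^2\rho^nM .
\end{equation}

\emph{Step 4: short runs.} The cases $k=0,1$ of \eqref{eq_zeta} give $|\psi(1)-\psi(0)|\le\zeta$ and $|\psi(\beta)-\psi(0)|\le\zeta+C\xi$. By \eqref{eq_Psi2} and $\delta\le\beta\le\rho$,
\[
J/C\le\beta\psi(1)+(1-\beta)\psi(0)-\psi(\beta)\le2\zeta+C\xi .
\]
Also $|\psi'(0)|\le\zeta+CJ$. Hence
\begin{equation}\label{eq_M}
M\le C(\zeta+\xi).
\end{equation}

\emph{Step 5: runs of intermediate length.} Let $1\le k\le n$, and suppose that $\zeta\le\delta^k/C_0$ for a large enough $C_0=C_0(\delta)$. Constants $C$ do not depend on $k$. By the mean value theorem,
\[
\Psi(x,x')-\psi(0)=b_1x-b_2x',
\]
where $b_1$ and $b_2$ are the values of $\partial_x\Psi$ and $-\partial_{x'}\Psi$ at an intermediate point. We combine this with \eqref{eq_Psi1} and \eqref{eq_zeta}. At $(x,x')=(1,1)$ it shows that $\tilde\E v\ge1/C$. At $(\beta^k,\beta'^k)$ it shows that $\beta'^k\ge\beta^k/C$. Thus $|\beta^k-\beta'^k|\ge k\xi\min(\beta,\beta')^{k-1}\ge k\xi\beta^k/C$, and
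\[
k\xi\beta^k/C\le|\Psi(\beta^k,\beta'^k)-\psi(\beta^k)|\le\zeta+|\psi(\beta^k)-\psi(0)|\le\zeta+CM\beta^k .
\]
Together with \eqref{eq_M}, this gives $M\le C_1(\delta^{-k}\zeta+M/k)$ with $C_1=C_1(\delta)$.

Fix $k\ge2C_1$, so that $M\le2C_1\delta^{-k}\zeta$. Next fix $n\ge k$ so large that the term $Cn^2\rho^nM$ in $\zeta$ is at most $\delta^k\min\{1/(2C_0),M/(4C_1)\}$. This is possible with $n$ depending only on $\delta$, because $M\le C$. Finally take $\eta_0$ so small that \eqref{eq_runs} holds and $C_n\eta_0\le\delta^k/(2C_0)$. Then the supposition $\zeta\le\delta^k/C_0$ is satisfied, and $M\le C\eta+M/2$. Hence $M\le C\eta$, and $|a|\le C\eta$ by \eqref{eq_zeta}. The lemma follows from \eqref{eq_J} and $|L(u)-c/(1-\beta)|\le C/N\le C\av s$.
\end{proof}

\begin{lemma}\label{lem_eta}
Let Assumption \ref{ass2} hold. There are $C$ and $T_0$, depending only on $\delta$ and $m$, such that $\Dlo_m+\|\theta-\theta_N\|\le C\eta$ for $T\ge T_0$.
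\end{lemma}

\begin{proof}
Constants in this proof may depend on $m$. The left side is bounded, so we may assume that $\eta$ is small and use Lemma \ref{lem_runs}. Let $\eps'=g-\gamma'\one$ and $e_t=X_t-\lambda_t(\theta)$. Under $Q$ the $e_t$ are martingale differences. For the panel,
\begin{equation}\label{eq_resid}
\E_{t-1}e_t=\Lambda_t-\lambda_t(\theta)=\eps'^\T\z_t+\bigl(\lambda_t(c,\gamma',\beta)-\lambda_t(\theta)\bigr).
\end{equation}
By \eqref{eq_lip} and Lemma \ref{lem_runs}, the last term has $L^2$ norm $O(\eta)$.

The statistic $\sum_te_t$ gives $T^{-1}\sum_t\E\eps'^\T\z_t=O(\eta)$. Now $\eps'^\T\z_t=(g-\av g\one)^\T\z_t+(\av g-\gamma')S_t$. The first term has mean $O(\av s^{1/2})$, and $\E S_t\ge\delta$ for $t\ge2$. Hence $|\av g-\gamma'|\le C\sqrt\eta$ and $\av{\eps'^2}\le C\eta$. By Lemma \ref{lem_mom},
\begin{equation}\label{eq_small}
\E(\Lambda_t-\lambda_t(\theta))^2+\E[V_tU_t]\le C\eta .
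\end{equation}

Let $G=A+\beta I$, $b_l=(G^\T)^l\eps'$ and $x_l=b_l^\T\omega$. The row and column sums of $G$ are at most $1$, so $\|b_l\|_\infty\le1$ and $\av{b_l^2}\le C\eta$. Let $\varphi_t\in[0,1]$ be $\I_{t-1}$-measurable. From \eqref{eq_resid}, $\z_{t+l+1}-\beta\z_{t+l}=\y_{t+l}$ and $\E_{t-1}\y_{t+l}=\sum_{i<l}G^i\omega+G^l\p_t$, we get
\[
\E\bigl[\varphi_t(e_{t+l+1}-\beta e_{t+l})\bigr]=\E\Bigl[\varphi_t\Bigl(\sum_{i<l}x_i+b_l^\T\p_t\Bigr)\Bigr]+O(\eta).
\]
Under $Q$ the left side is zero. Let $0\le l\le m$ and $T\ge2m+4$, and let $\bar\E$ denote the expectation averaged over $1\le t\le T-m-2$. The weight $\varphi_t=e^{-\lambda_t(\theta)}$ gives
\begin{equation}\label{eq_w1}
\bar\E\Bigl[e^{-\lambda_t(\theta)}\Bigl(\sum_{i<l}x_i+b_l^\T\p_t\Bigr)\Bigr]=O(\eta).
\end{equation}
Next shift time by one and take $\varphi_{t+1}=I(X_t=0)$. On this event $\p_{t+1}=\omega+\beta\p_t$, so
\begin{equation}\label{eq_w2}
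\bar\E\Bigl[e^{-L(\p_t)}\Bigl(\sum_{i\le l}x_i+\beta b_l^\T\p_t\Bigr)\Bigr]=O(\eta).
\end{equation}
The expression in parentheses is bounded by $CV_t$ and has $L^2$ norm $O(\sqrt\eta)$. Moreover, $|e^{-L(\p_t)}-e^{-\lambda_t(\theta)}|\le|\Lambda_t-\lambda_t(\theta)|+CU_t$. By \eqref{eq_small}, we may therefore replace $e^{-L(\p_t)}$ by $e^{-\lambda_t(\theta)}$ in \eqref{eq_w2}. Subtract $\beta$ times \eqref{eq_w1}, and note that $\bar\E e^{-\lambda_t(\theta)}\ge1/C$ by Jensen's inequality. This gives
\[
x_l+(1-\beta)\sum_{i<l}x_i=O(\eta).
\]
By induction, $x_l=O(\eta)$ for $l\le m$. Since $A=G-\beta I$,
\[
(r_k-\gamma')\,\one^\T A^k\omega=\eps'^\T A^k\omega=O(\eta),\qquad0\le k\le m .
\]
For $k=0$ this gives $|r_0-\gamma'|\le C\eta$. As $r_0\ge\delta$ and $\eta$ is small, induction on $k\le m$ now shows that $\one^\T A^k\omega\ge\delta(\delta/2)^k$, $|r_k-\gamma'|\le C\eta$ and $r_k\ge\delta/2$. With Lemma \ref{lem_runs}, this proves the claim.
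\end{proof}

\begin{proof}[Proof of Theorem \ref{th_main}(ii)]
Choose an admissible $F$ with $b:=|\E_PF-\E_QF|\ge T\eta/2$, and let $\mu$ be the midpoint of the two means. By Cauchy--Schwarz and Lemma \ref{lem_var},
\[
b=\Bigl|\sum_x(F-\mu)(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)\Bigr|\le H(P,Q)\,(CT+b^2)^{1/2}.
\]
So $H(P,Q)\ge\min\{1,\sqrt T\eta\}/C$. By Chebyshev's inequality, the test that compares $F$ with $\mu$ has total error probability at most $CT/b^2$. So $\TV(P,Q)\ge1-C/(T\eta^2)$. Lemma \ref{lem_eta} completes the proof.
\end{proof}

\section{Proofs: Consequences and Extensions}

\begin{proof}[Proof of Theorem \ref{th_iff}]
Condition \eqref{eq_crit} says that $\av s\to0$. On a countable space, convergence in distribution is equivalent to convergence in $H$. Necessity therefore follows from Theorem \ref{th_main}(ii) with $m=1$ and $T=T_0$.

For sufficiency, \eqref{eq_onestep} and $H\le\sqrt2$ give $H^2(\pi_t,\Pi_{\lambda_t(\theta)})\le C(U_t+(\Lambda_t-\lambda_t(\theta))^2)$. By \eqref{eq_lip} and \eqref{eq_DU}, the right side has mean at most $C(\av s+\|\theta-\theta_N\|^2)$, which tends to zero. Convexity and Lemma \ref{lem_chain} give $H(P_T,Q_T^\theta)\to0$ for each fixed $T$. Joint convergence follows because $\Lambda_t-\lambda_t(\theta)\to0$ in $L^2$.
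\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_inter}]
Here $g_j=\alpha_j+\av\gamma$ and
\[
s_j=\alpha_j^2+(2\alpha_j\gamma_j+\av{\gamma^2})/N+(\alpha_j-\av\alpha)^2 .
\]
Hence $\av s$ and $\av{s^2}^{1/2}$ are both of order $N^{-1}+N^{-2\kappa}$. Let $\nu_k$ be $A^k\omega$ normalized to have sum one. Then $r_k=\av\gamma+\alpha^\T\nu_k$, and in particular $r_0=\av\gamma+a_\omega N^{-\kappa}$. For $k\ge1$, $\nu_k$ is proportional to $\alpha\circ\nu_{k-1}+\gamma/N$, so it is within $CN^{-\kappa}$ of $\gamma/(N\av\gamma)$ in $\ell^1$. Therefore
\[
r_k-r_0=(a_\gamma-a_\omega)N^{-\kappa}+O(N^{-2\kappa})
\]
uniformly in $k\ge1$. Thus $\Dup\asymp\Dlo_1\asymp\Delta$, and Theorem \ref{th_main} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_net}]
Here $g_j=\alpha_j+\gamma$ and
\[
s_j\asymp\alpha_j^2+\sum_iW_{ij}^2+(\alpha_j-\av\alpha)^2 .
\]
This proves (i). In case (ii) it shows that $\av s\asymp\av{s^2}^{1/2}\asymp d^{-1}+N^{-2\kappa}$. It remains to check that $|r_k-r_0|\le CkN^{-2\kappa}$. With $\nu_k$ as in the previous proof, $r_k=\gamma+\alpha^\T\nu_k$. If the $a_i$ are equal, then $r_k=r_0$. If the $\omega_i$ are equal, then $W\nu_0=\nu_0$. Since $\|\nu_{k+1}-W\nu_k\|_1\le CN^{-\kappa}$ and $W$ does not increase $\ell^1$ norms, we get $\|\nu_k-\nu_0\|_1\le CkN^{-\kappa}$, and the bound follows.
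\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_init}]
(i) We wait until the process is nearly at rest and restart it there. Fix $\epsilon>0$. Choose $K_1$ such that $\Prob(\Lambda_1>K_1)\le\epsilon$ and $\Prob(\lambda_1>K_1)\le\epsilon$, and then $n_0$ such that $\rho^{n_0}(K_1+\delta^{-2})\le\epsilon$. Let $\tau$ be the first $t\ge n_0$ with $|X|_t\le\epsilon$.

Under $\tilde Q^\theta$, the mean of $\lambda_{t+1}+|X|_t$ given $\lambda_1$ is bounded in $t$. By Fatou's lemma, this sequence almost surely returns infinitely often to some bounded interval. From any bounded interval, a run of zeros long enough to bring $|X|_t$ below $\epsilon$ has conditional probability bounded away from zero. By L\'evy's zero-one law, $\tau<\infty$ almost surely. Fix $n$ with $\tilde Q^\theta(\tau>n)\le\epsilon$. Both $\tilde P_n$ and $\tilde Q_n^{\theta_N}$ converge to $\tilde Q_n^\theta$ in total variation.

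Modify each of the two processes by restarting it at rest at time $\min(\tau,n)+1$. On $\{\tau\le n,\ \Lambda_1\le K_1\}$,
\[
\|\p_{\tau+1}-u\|_1\le\beta^\tau\|\p_1-u\|_1+|X|_\tau\le2\epsilon,
\]
and the analogous bound holds for the Poisson intensity. Summing \eqref{eq_couple} over $t$ shows that each modification changes the law of the whole path by at most $C\epsilon+o(1)$ in total variation. The two modified laws differ by at most $\TV(\tilde P_n,\tilde Q_n^{\theta_N})+\TV(P_T,Q_T^{\theta_N})$, which tends to zero by Theorem \ref{th_main}(i). Since $\epsilon$ is arbitrary, (i) follows.

(ii) For each $\theta$ take $F$ as in the proof of Theorem \ref{th_main}(ii). For either model, couple the process $X'$ with random start to the process $X$ started at rest. By \eqref{eq_couple} and Lemma \ref{lem_mom}, both $\sum_t\rho^{-t/2}|X-X'|_t$ and $\sum_t\rho^{t/2}|X|_t$ are bounded in probability, uniformly in $N$ and $\theta$. By \eqref{eq_adm}, so is $F(X')-F(X)$. Lemma \ref{lem_var} then gives $F=\E_PF+O_p(\sqrt T)$ under $\tilde P_T$ and $F=\E_QF+O_p(\sqrt T)$ under $\tilde Q_T^\theta$, uniformly in $\theta$. By Lemma \ref{lem_eta}, the two centers are at least $T\Dlo_m/C_m$ apart, and $T\Dlo_m/\sqrt T\to\infty$.
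\end{proof}

\begin{proof}[Proof of Theorem \ref{th_nonlin}]
Constants may now depend on $q$. Suppose that nonnegative sequences satisfy $x_t\le\rho\max_{1\le\tau\le q}x_{t-\tau}+b_t$ for $t\ge1$. Then, by induction,
\begin{equation}\label{eq_max}
x_t\le\rho^{t/q}\max_{1-q\le\tau\le0}x_\tau+\sum_{n=0}^{t-1}\rho^{n/q}b_{t-n}.
\end{equation}
Apply this to $x_t=\Lambda_t$ with $b_t=\delta^{-1}+\sum_{\tau=1}^q|X_{t-\tau}-\Lambda_{t-\tau}|$. Since $\E_{t-1}(X_t-\Lambda_t)^4\le\Lambda_t+3\Lambda_t^2$, the number $\mu=\sup_t(\E\Lambda_t^4)^{1/4}\le N$ satisfies $\mu\le C(1+\sqrt\mu)$. Hence $\sup_t\E\|Z_t\|_\infty^4\le C$.

Compute $\lambda_t$ from the counts of the panel. Assumption \ref{ass3} allows us to apply \eqref{eq_max} to $|\Lambda_t-\lambda_t|$ and to $\max_ip_{i,t}$, in both cases with $b_t=\epsilon_N(1+\|Z_t\|_\infty)^2$. This gives
\[
\E(\Lambda_t-\lambda_t)^2\le C\epsilon_N^2,\qquad\E\max_ip_{i,t}^2\le C(\epsilon_N^2+\rho^{2t/q}p_*^2).
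\]
By \eqref{eq_onestep}, convexity and $\lambda_t\ge\delta$, we get $\E H^2(\hat\pi_t,\Pi_{\lambda_t})\le C(\epsilon_N^2+\rho^{2t/q}p_*^2)$ for $t\ge1$. For $t\le0$ the same quantity is at most $9p_*^2$. Lemma \ref{lem_chain} completes the proof.
\end{proof}

\end{document}
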